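\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{The average offer in the Ultimatum Game with small mutations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the replicator equation with diffusive mutations for the continuous
Ultimatum Game. Ruijgrok and Ruijgrok fitted the law $1.64\,\sigma^{0.23}$ to
the stationary average offer at mutation rate $\sigma$, and asked for the true
exponent. We prove that, when both roles mutate at the rate $\sigma\to0$, every
stationary solution has an average offer asymptotic to $K\sigma^{2/9}$, with an
explicit constant $K\approx1.649$. For two different rates, both tending to zero,
we find the order of magnitude in all cases and the leading constant outside two
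crossover regimes. For equal small rates we also prove that the law
$\sigma^{2/9}$ holds, up to logarithmic factors, for every time-dependent solution
at large times. Uniqueness of the stationary solution and convergence to it are
neither assumed nor proved.
\end{abstract}

\section{Introduction}

In the Ultimatum Game a proposer offers part of a sum of money to a responder, who
either accepts the division or leaves both players empty-handed. Backward induction
predicts an offer of zero, but evolutionary models with noise often predict much
more. This was shown by Gale, Binmore \& Samuelson \cite{GBS} for finitely many
offers, by Seymour \cite{SE} for a continuum of offers and an exogenous source of
mutants, and by Rand et al.\ \cite{RA} for finite populations. Page \& Nowak
\cite{PN} used a form of adaptive dynamics in which the population is spread around
its mean strategy. Akdeniz \& van Veelen \cite{AV} found that the results of
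\cite{GBS} and \cite{RA} are largely driven by a bias in the mutations, and studied
versions with local mutations instead. In this paper we ask how large an offer is
sustained by small mutations that are local and unbiased.

Our model is that of Ruijgrok \& Ruijgrok \cite{RR}, in which mutation is a
diffusion term with coefficient $\sigma$ (see \cite{RR2} for further work on
equations of this type). Their main finding is numerical. Among solutions in
product form they observed convergence to a stationary state, whose average offer
is well described by $\overline x\approx1.64\,\sigma^{0.23}$. They ended with two
problems: to calculate the exponent, and to allow different mutation rates for
proposers and responders. We know of no earlier solution of either problem.

In section 2 we introduce the equation, with a rate $\sigma$ for proposers and a
rate $\tau$ for responders. We show that the product form need not be assumed, and
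we record an identity between the losses that rejections cause to the two players.

Section 3 answers both questions for stationary solutions. For $\tau=\sigma\to0$
the result is
\begin{equation}
\overline x\sim K\sigma^{2/9},\qquad K=\Big(\frac{\pi^2}{4a}\Big)^{1/3},\qquad
a=\frac{\Ai'(-\eta_1)}{\int_{-\eta_1}^\infty\Ai(z)\dd z},  \label{main}
\end{equation}
where $-\eta_1\approx-2.338$ is the first zero of the Airy function. Numerically,
$a\approx0.550$ and $K\approx1.649$. Eq.(\ref{main}) is a special case of
Theorem~\ref{T1}, which gives the order of $\overline x$ however $\sigma$ and
$\tau$ tend to zero.

In section 4 we turn to time-dependent solutions, with equal small rates.
Theorem~\ref{T2} states that the average offer of every solution eventually stays
within a power of $|\log\sigma|$ of $\sigma^{2/9}$. The exponent is therefore a
property of the whole dynamics, whether or not solutions converge.

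Section 5 contains a discussion and the questions that remain open.

\section{From the full equation to two coupled equations}

A strategy $(x,y)\in[0,1]^2$ consists of an offer $x$ and an acceptance threshold
$y$. Let $P(x,y,t)$ be the density of strategies, let $H(x,t)$ and $V(y,t)$ be its
marginals, and put $Q(x,t)=\int_0^xV\dd y$. The equation is
\begin{equation}
P_t=\sigma P_{xx}+\tau P_{yy}
+\Big[(1-x)Q(x,t)+\int_y^1x'H(x',t)\dd x'-\overline\Pi(t)\Big]P,  \label{full}
\end{equation}
with Neumann boundary conditions. Here $\overline\Pi$ is the average under $P$ of
the other two terms in the bracket. By a solution we mean a positive classical
solution that is a probability density at each time. The average offer is
$\overline x=\int_0^1xH\dd x$. For $\tau=\sigma$ this is the model of \cite{RR}.

We change units by putting
\[
N=\sigma^{-1/3},\qquad \rho=\tau/\sigma,
\]
multiplying $x$ and $y$ by $N$ and dividing $t$ by $N$. The sum to be divided is
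then $N$, and the mutation rates are $1$ and $\rho$. All proofs use these units,
and we keep the letters $P,H,V,Q$ for the rescaled distributions.

Let $X$ and $Y$ be independent, with densities $H$ and $V$. We write
$\E[\,\cdot\,;A]$ for an expectation restricted to the event $A$, and define
\begin{gather*}
F(x)=\int_0^xH,\qquad T=1-Q,\qquad U(y)=\E[X;X\le y],\\
W(x)=(N-x)T(x),\qquad \Phi(x)=x+W(x)=N-(N-x)Q(x).
\end{gather*}
Thus $\Phi(x)$ is the cost of offering $x$, and $U(y)$ is the cost of having the
threshold $y$. We also need the averages
\[
m=\E X=N\overline x,\quad p=\E T(X),\quad q=\E W(X),\quad
\lambda=\E\Phi(X),\quad \mu=\E U(Y).
\]
The number $p$ is the probability of a rejection. A rejection destroys the whole
sum, and $q$ and $\mu$ are the resulting losses of the two players:
\begin{equation}
\lambda=m+q,\qquad \mu=\E[XT(X)],\qquad q+\mu=Np.  \label{loss}
\end{equation}
Since $T$ is decreasing and $NT\le\Phi\le N$, we also have
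\begin{equation}
\mu\le mp,\qquad p\le\lambda/N.  \label{loss2}
\end{equation}

We call a solution \emph{entire} if it is defined for all $t\in\mathbb R$.
Stationary solutions are entire. Let $-\eta_0\approx-1.019$ be the first zero of
$\Ai'$, and put $\psi(x)=\Ai(x-\eta_0)$. This function is positive and decreasing on
$[0,\infty)$, and $\psi'(0)=0$.

\begin{lemma}\label{prod}
Every entire solution has the form $P=HV$, where
\begin{equation}
H_t=H''+(\lambda-\Phi)H,\qquad V_t=\rho V''+(\mu-U)V  \label{sys}
\end{equation}
on $[0,N]$, with Neumann conditions. At each time $V$ is nonincreasing and $H/\psi$
is nondecreasing.
\end{lemma}

\begin{proof}
Regard $\Phi$ and $U$ as given. Let $h$ and $v$ solve $h_t=h''-\Phi h$ and
$v_t=\rho v''-Uv$, with Neumann conditions and with $h=v=1$ at time $s$. Up to a
factor depending only on time, $P$ and $hv$ solve the same linear equation. Since
$0\le\Phi,U\le N$, the kernel of this equation over a unit of time lies between two
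positive constants that depend only on $N$ and $\rho$. By Birkhoff's theorem
\cite{BI}, such a kernel has an image of finite diameter for the distance
$\operatorname{osc}\log(u_1/u_2)$ and contracts this distance by a fixed factor
smaller than $1$. Hence $P(\cdot,t)$ is the uniform limit of the normalised
products $hv$ as $s\to-\infty$. This gives $P=HV$, and Eq.(\ref{sys}) follows by
integration.

The derivative $v'$ vanishes on the parabolic boundary and satisfies a linear
equation with source $-U'v\le0$, so $v'\le0$. The quotient $u=h/\psi$ satisfies
$u_t=u''+2(\psi'/\psi)u'-(\eta_0+W)u$. Its derivative is nonnegative on the
parabolic boundary and has source $-W'u\ge0$, so $u'\ge0$. Both properties pass to
the limit.
\end{proof}

In particular $Q$ is concave, so that $Q(x)\ge x/N$ and
\begin{equation}
\Phi(N/2)\le3N/4.  \label{half}
\end{equation}

\section{Stationary solutions}

We write $f\sim g$ if $f/g\to1$, $f\ll g$ if $f/g\to0$, and $f\asymp g$ if $f/g$
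stays between two positive constants. The theorem is stated in the original units.

\begin{theorem}\label{T1}
Eq.(\ref{full}) has a stationary solution for all $\sigma,\tau>0$. Let
$(\sigma,\tau)\to(0,0)$, and choose any stationary solution for each pair. Then
\begin{equation}
\overline x\asymp\sigma^{1/3}+\min\{\tau^{1/3}\sigma^{-1/9},\ \tau^{1/5}\}.
\label{order}
\end{equation}
With $a$ and $K$ as in Eq.(\ref{main}),
\begin{equation}
\overline x\sim
\begin{cases}
\eta_0\,\sigma^{1/3}&\text{if }\ \tau\ll\sigma^{7/3},\\[2pt]
(\eta_1-a)\,\sigma^{1/3}+K\,\tau^{1/3}\sigma^{-1/9}
 &\text{if }\ \sigma^{7/3}\ll\tau\ll\sigma^{5/6},\\[2pt]
(\pi/2)^{4/5}\,\tau^{1/5}&\text{if }\ \sigma^{5/6}\ll\tau.
\end{cases}  \label{sharp}
\end{equation}
Suppose that $\sigma^{4/3}\ll\tau\ll\sigma^{5/6}$, which includes $\tau=\sigma$. Then
the probability of rejection is $p\sim a\sigma^{1/3}$. The law of $y/\overline x$
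converges weakly to the density $\frac\pi2\cos\frac{\pi z}2$ on $[0,1]$, and the law
of $(x-\overline x)/\sigma^{1/3}$ to the density proportional to $\Ai(z-a)$ on
$[a-\eta_1,\infty)$.
\end{theorem}

For equal rates the mechanism is as follows. Thresholds fill the interval $[0,m]$
and offers lie near its right end. Each population acts on the other as an absorbing
wall. This gives $\mu\sim\pi^2/(4m^2)$ for the responders and $q\to a$ for the
proposers. By Eq.(\ref{loss}) the two losses are in the ratio $m:N$, so that
$m^3\sim\pi^2N/(4a)$. The picture of two ground states that exclude each other is
borrowed from the theory of phase separation (see Berestycki et al.\ \cite{BE}). In
our problem Eq.(\ref{loss}) connects the two sides, so the layer between them need
not be resolved.

\subsection{Existence and basic estimates}

The stationary equations are
\begin{equation}
-H''+\Phi H=\lambda H,\qquad -\rho V''+UV=\mu V.  \label{stat}
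\end{equation}
As $H$ and $V$ are positive, $\lambda$ and $\mu$ are the lowest Neumann eigenvalues.

To obtain a solution, start from a continuous probability density $V$. Form $\Phi$
and its ground state $H$, and then $U$ and its ground state $\widetilde V$, both with
integral $1$. The potentials lie in $[0,N]$ and the eigenvalues are simple, so the
map $V\mapsto\widetilde V$ is continuous in $C[0,N]$ and its image is bounded in
$C^1$. Schauder's theorem gives a fixed point. Integration of Eq.(\ref{stat}) shows
that the eigenvalues are $\E\Phi(X)$ and $\E U(Y)$, as required.

In the rest of this section we consider a sequence of stationary solutions with
$N\to\infty$ and $\rho/N^3=\tau\to0$. We pass to subsequences freely. The positive
constants $c,C$ do not depend on the member of the sequence.

\medskip\noindent\emph{The proposers.} We have
\[
\Phi'=Q-(N-x)V\le1,\qquad \Phi''=2V+(N-x)T''>0,\qquad \Phi(0)=\Phi(N).
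\]
So $\Phi$ has its minimum $b$ at a single interior point $x_*$. From
Eq.(\ref{half}) and $Q(x)\ge xV(x)$ we get
\begin{equation}
(N-x_*)V(x_*)=Q(x_*)\ge\tfrac14,\qquad x_*\le N/2.  \label{xstar}
\end{equation}
A trial function supported in $[x_*,x_*+1]$ gives
\begin{equation}
0\le\lambda-b=\E[\Phi(X)-b]\le C.  \label{gap}
\end{equation}
Hence $\int H'^2\le C\int H^2\le C\max H$. Together with
$\max H^2\le N^{-2}+2\|H\|_2\|H'\|_2$, this yields
\begin{equation}
H\le C,\qquad \|H'\|_2\le C,\qquad \lambda\ge m\ge c.  \label{Hbound}
\end{equation}
If $\Phi-\lambda\ge k^2$ on $[0,y]$, then $F''=\int_0^x(\Phi-\lambda)H\ge k^2F$ there.
As $F(0)=0$, the maximum principle gives
\begin{equation}
F(x)\le e^{-k(y-x)}F(y),\qquad 0\le x\le y.  \label{left}
\end{equation}
In the same way, $\Phi(x)\ge x$ implies
\begin{equation}
1-F(x)\le e^{\lambda+1-x}.  \label{right}
\end{equation}

\medskip\noindent\emph{The responders.} A quarter period of a cosine on $[0,y]$, used
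as a trial function, gives
\begin{equation}
\mu\le\frac{\pi^2\rho}{4y^2}+U(y).  \label{trial}
\end{equation}
Integrating the equation for $V$, we find
\begin{equation}
\begin{split}
\rho T''(y)&=\int_0^y(\mu-U)V=\int_y^N(U-\mu)V\\
&=\E\big[X\,Q(\min(X,y))\,T(\max(X,y))\big].
\end{split}  \label{flux}
\end{equation}
Since $U$ increases, $\rho T''/Q$ is nonincreasing and at most $\mu$, while
$\rho T''/T$ is nondecreasing and lies between $U-\mu$ and $m$. We insert these facts
in
\[
V(y)^2-V(N)^2=2\int_y^NT''V,\qquad\text{where}\quad V(N)\le\frac{T(y)}{N-y}.
\]
Let $r=V/T$, so that $r'=r^2-T''/T$. The monotonicity of $T''/T$ gives
$r^2\ge T''/T$, and
\begin{equation}
0\le r'\le r^2,\qquad
\frac{U-\mu}\rho\le r^2\le\frac m\rho+\frac1{(N-y)^2}.  \label{hazard}
\end{equation}
Thus $T$ is log-concave and $1/r$ has Lipschitz constant at most $1$. The
monotonicity of $T''/Q$ gives $V^2-V(N)^2\le(1-Q^2)T''/Q$. As
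$T^2\le1-Q^2\le2T$, it follows that
\begin{gather}
T''\ge\tfrac12QT\big(r^2-(N-y)^{-2}\big),  \label{curv}\\
(\arcsin Q)'\le\sqrt{\mu/\rho}+(N-y)^{-1}.  \label{arcsin}
\end{gather}

\subsection{Separation of offers and thresholds}

\begin{lemma}\label{small}
We have $\lambda/N\to0$. Consequently $p\to0$ and $q\sim Np$.
\end{lemma}

\begin{proof}
Suppose that $\lambda\ge cN$. By log-concavity and Eq.(\ref{xstar}),
$b\le kx_*+N(3/4)^k$ for every $k\ge1$, so $x_*\ge cN$. On $[0,x_*]$ we have
$V\ge1/(4N)$ and hence $\Phi''\ge1/(2N)$. Therefore $T\ge c$ and
$\Phi-\lambda\ge cN$ on $[0,x_*/2]$. Eq.(\ref{left}) gives
$F(x_*/4)\ll F(x_*/2)$, so that
\[
U(x_*/4)\ll\E[XT(X);x_*/4\le X\le x_*/2]\le\mu .
\]
By Eq.(\ref{trial}), $\mu\le C\rho/N^2$, and so $|V'|\le\mu/\rho\le C/N^2$. Hence
$V\ge1/(8N)$ and $\Phi''\ge1/(4N)$ on an interval $[0,x_*+c'N]$. Now Eq.(\ref{gap})
shows that $(X-x_*)/N\to0$ in probability, while $T\ge c$ on $[0,x_*+c'N/2]$. Thus
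$\mu=\E[XT(X)]\ge cN$. This contradicts $\mu\le C\rho/N^2\ll N$. The other statements
follow from Eqs.(\ref{loss}) and (\ref{loss2}).
\end{proof}

Put $\theta=\lambda/N$ and define $\xi$ by $T(\xi)=\theta$. Since
$NT(x_*)\le b\le\lambda$, we have $\xi\le x_*\le\lambda$. For fixed
$\varepsilon\in(0,\frac12)$, log-concavity gives
\begin{equation}
NT((1-\varepsilon)\xi)\ge\lambda\theta^{-\varepsilon},\qquad
NT((1+\varepsilon)\xi)\le\lambda\theta^{\varepsilon}.  \label{wall}
\end{equation}

\begin{lemma}\label{cosine}
Suppose that $\xi\ge c$. Then $F((1-2\varepsilon)\xi)\ll p$ for each fixed
$\varepsilon$, and
\begin{equation}
(1-o(1))\,\xi p\le\mu\sim\frac{\pi^2\rho}{4\xi^2}.  \label{mu}
\end{equation}
Moreover $Q(\xi z)\to\sin(\pi z/2)$ for $0\le z\le1$.
\end{lemma}

\begin{proof}
On $[0,(1-\varepsilon)\xi]$ we have $\Phi-\lambda\ge c\theta^{-\varepsilon}$. Also
$F(\xi)\le p/\theta$. By Eq.(\ref{left}),
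\[
F((1-2\varepsilon)\xi)\le p\,\theta^{-1}\exp(-c\varepsilon\theta^{-\varepsilon/2})\ll p .
\]
Since $\varepsilon$ is arbitrary, $\mu=\E[XT(X)]\ge(1-o(1))\xi p$. It follows that
$U((1-2\varepsilon)\xi)\ll\mu$, and Eq.(\ref{trial}) gives
$\xi\sqrt{\mu/\rho}\le\pi/2+o(1)$. On $[0,1]$ the function $\arcsin Q(\xi z)$ rises
from $0$ to $\pi/2-o(1)$. By Eq.(\ref{arcsin}) its slope is at most
$\xi\sqrt{\mu/\rho}+o(1)$. So $\xi\sqrt{\mu/\rho}\to\pi/2$ and the function tends to
$\pi z/2$.
\end{proof}

\subsection{Offers far from the boundary}

Suppose that $\lambda\to\infty$. Eqs.(\ref{gap}) and (\ref{wall}) give
$\lambda\le(1+\varepsilon)\xi+\lambda\theta^\varepsilon+C$, so $\xi\sim\lambda$. By
Lemma~\ref{cosine} and Eq.(\ref{right}), $\E|X-\lambda|\ll\lambda$. In particular
$m\sim\lambda$. Eqs.(\ref{loss2}) and (\ref{mu}) now show that $\mu\sim mp\sim mq/N$,
and we arrive at the balance law
\begin{equation}
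m^3q\sim\frac{\pi^2}4\rho N.  \label{balance}
\end{equation}

It remains to find $q$. We introduce the two lengths
\[
\delta=\sqrt{\rho/m},\qquad D=\frac1{r(x_*)}=\frac{W(x_*)}{Q(x_*)}.
\]
As $T(x_*)\le\theta$, we have $D\sim W(x_*)\le\lambda\ll N$. For $|y-x_*|\le D/2$,
Eq.(\ref{hazard}) gives $D/2\le1/r\le3D/2$, and hence $T\asymp T(x_*)\sim D/N$. By
Eq.(\ref{curv}), $\Phi''\ge c/D$ there. Convexity then yields, on all of $[0,N]$,
\begin{equation}
\Phi(x)-b\ge c\min\{(x-x_*)^2/D,\ |x-x_*|\}.  \label{well}
\end{equation}
We combine this with Eq.(\ref{gap}) and with $q=\lambda-m=W(x_*)+x_*-m+O(1)$ to get
\begin{equation}
\E|X-x_*|\le C(1+\sqrt D),\qquad q=(1+o(1))D+O(1+\sqrt D).  \label{qD}
\end{equation}
Eq.(\ref{hazard}) at $x_*$ shows that $\delta\le(1+o(1))D\ll N$. Since
$|U-mF|\le\E|X-m|\ll m$ and $\mu\ll m$, it also shows that
\begin{equation}
F(y)-o(1)\le\delta^2r(y)^2\le1+o(1)\qquad\text{uniformly for }y\le N/2.  \label{rate}
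\end{equation}
Along a subsequence, one of the following three cases occurs.

\begin{description}
\item[Case I: $D\to\infty$.]
By Eq.(\ref{qD}), $F(x_*+\varepsilon D)\to1$, so
$1/r(x_*+\varepsilon D)\sim\delta$. This quantity lies between $(1-\varepsilon)D$ and
$D$. Hence $q\sim D\sim\delta$, and Eq.(\ref{balance}) becomes
\[
m\sim(\pi/2)^{4/5}(\rho N^2)^{1/5}.
\]
Here $\rho^2/N\asymp\delta^5\to\infty$.

\item[Case II: $D\le C$ and $\delta\ge c$.]
Then $\delta\asymp D\asymp1$, $q\le C$, and $r\le C$ on $[0,N/2]$. By Eq.(\ref{qD})
there is a constant $C'$ with $F(x_*+C')\ge\frac12$, so
$q\ge\frac12W(x_*+C')\ge cW(x_*)\ge c$. Thus $m\asymp(\rho N)^{1/3}$, and
$\rho^2/N\asymp\delta^6\asymp1$.

\item[Case III: $D\le C$ and $\delta\to0$.]
Now $q\le C$ and $0\le\lambda-x_*\le C$. By Eq.(\ref{well}), $\Phi-\lambda\ge1$ on
$[0,\lambda-C]$. By Eqs.(\ref{Hbound})--(\ref{right}) the functions $H(\lambda+z)$
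are equicontinuous and their laws have uniformly exponential tails. A subsequence
converges locally uniformly, with its first moment, to a bounded continuous
probability density $h$ on $\mathbb R$.

Let $z_0\ge-\infty$ be the infimum of the support of $h$. For fixed $z>z_0$ the values
$F(\lambda+z)$ are bounded away from zero. So $W(\lambda+z)\le q/F(\lambda+z)$ is
bounded, while $r(\lambda+z)\to\infty$ by Eq.(\ref{rate}). Since $-W'/W\ge r$ and $r$
is nondecreasing, $W(\lambda+\cdot)\to0$ locally uniformly on $(z_0,\infty)$. On this
interval $h''=zh$, so $h$ is a positive multiple of $\Ai$. As $h\ge0$, we have
$z_0\ge-\eta_1$. By continuity $h(z_0)=0$, so $z_0=-\eta_1$. Therefore
\[
q=\E(\lambda-X)\to-\int_{-\eta_1}^\infty zh\dd z=h'(-\eta_1+)=a .
\]
Eq.(\ref{balance}) gives $m\sim K(\rho N)^{1/3}$. Here $\rho N\to\infty$ and
$\rho^2/N\asymp\delta^6\to0$.
\end{description}

\subsection{Offers close to the boundary}

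Suppose now that $\lambda\to\lambda_0<\infty$ and $\xi\to\xi_0$. Then $m\asymp1$. By
Eqs.(\ref{Hbound}) and (\ref{right}) we may assume that $H$ converges locally
uniformly on $[0,\infty)$, with its first moment, to a continuous probability density
$h$. By Eq.(\ref{wall}), $W\to0$ on $(\xi_0,\infty)$, so on that interval $h$ is a
multiple of $\Ai(x-\lambda_0)$.

\begin{description}
\item[Case IV: $\xi_0>0$.]
By Lemma~\ref{cosine}, $h=0$ on $[0,\xi_0]$. As in Case III we find
$\lambda_0=\xi_0+\eta_1$ and $q\to a$, so $p\sim a/N$. By Eq.(\ref{wall}),
\[
\mu\le(1+\varepsilon)\xi p+mT((1+\varepsilon)\xi)=(1+\varepsilon)\xi p+o(p).
\]
With Eq.(\ref{mu}) this gives $\xi p\sim\pi^2\rho/(4\xi^2)$, that is,
$\xi\sim K(\rho N)^{1/3}$. Hence $\rho N\asymp1$ and
$m\sim\eta_1-a+K(\rho N)^{1/3}$.

\item[Case V: $\xi_0=0$.]
Now $0<\lambda_0\le\eta_1$ and $q\to\int_0^\infty(\lambda_0-x)h\dd x=h'(0)$. We have to
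find the boundary condition for $h$. Let $\ell\le\xi$ be the median of $Y$, so that
$\ell\to0$. Log-concavity gives $T(y)\le2^{1-y/\ell}$ and $V(0)=r(0)\le1/\ell$. From
$H\le C$, and from Eq.(\ref{arcsin}) integrated over $[0,\ell]$, we obtain
\begin{equation}
p\le C\ell,\qquad \mu\le C\ell^2,\qquad \rho\le C\ell^2\mu.  \label{med}
\end{equation}
As $\mu\le\lambda^2/N$, it follows that $\rho N\to0$.

On $[0,\xi]$ we have $\Phi\ge\lambda$, so $H$ is nondecreasing there. Hence
\[
\E[T(X);X\le\ell/2]\le F(\ell)-F(\ell/2)\le2\,\E[T(X);X\ge\ell/2],
\]
and the last expectation is at least $p/3$. On $[\ell/4,\ell/2]$ we have
$Q\ge\frac18$, so Eq.(\ref{flux}) gives $\rho T''\ge c\ell p$ there. Integration
yields $\rho V(0)\ge c\ell^2p$. Thus $\rho\ge c\ell^3p\ge cp^4$, and
$q^4\le C\rho N^4$.

If $\rho N^4\to0$, we conclude that $h'(0)=0$. Then $\lambda_0=\eta_0$ and
$m\to\eta_0$.

If $\rho N^4\to\infty$, then $h(0)=0$. For otherwise $p\ge F(\ell)/2\ge c\ell$, and
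Eq.(\ref{med}) would give $\rho\le Cp^4\le CN^{-4}$. Hence $\lambda_0=\eta_1$,
$q\to a$ and $m\to\eta_1-a$.
\end{description}

\subsection{Summary}

Every sequence has a subsequence that belongs to one of the five cases, and each case
forces its own range of parameters. Using $\rho N=\tau\sigma^{-4/3}$ and
$\rho^2/N=\tau^2\sigma^{-5/3}$, we can list the results as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|l|}
\hline
Case & Range & Average offer $m=N\overline x$\\ \hline\hline
I & $\sigma^{5/6}\ll\tau$ & $m\sim(\pi/2)^{4/5}(\rho N^2)^{1/5}$\\ \hline
II & $\tau\asymp\sigma^{5/6}$ & $m\asymp(\rho N)^{1/3}$\\ \hline
III & $\sigma^{4/3}\ll\tau\ll\sigma^{5/6}$ & $m\sim K(\rho N)^{1/3}\to\infty$\\ \hline
IV & $\tau\asymp\sigma^{4/3}$ & $m\sim\eta_1-a+K(\rho N)^{1/3}$\\ \hline
V & $\tau\ll\sigma^{4/3}$ & $m\asymp1$\\ \hline
\end{tabular}
\end{center}
In Case V, $m\to\eta_0$ if $\rho N^4=\tau\sigma^{-7/3}\to0$, and $m\to\eta_1-a$ if
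$\rho N^4\to\infty$. Finally,
\[
(\rho N)^{1/3}/N=\tau^{1/3}\sigma^{-1/9},\qquad (\rho N^2)^{1/5}/N=\tau^{1/5}.
\]
So Eqs.(\ref{order}) and (\ref{sharp}) hold along a subsequence of every sequence in
the relevant range, and therefore they hold in general. The statements on $p$ and on
the two limiting laws follow from Case III and Lemmas \ref{small} and \ref{cosine}.
This proves Theorem~\ref{T1}. \qed

\section{Time-dependent solutions}

\begin{theorem}\label{T2}
There are constants $\sigma_0,C>0$ such that, for $\tau=\sigma<\sigma_0$, every
solution of Eq.(\ref{full}) on $t>0$ satisfies
\[
\frac{\sigma^{2/9}}{C\,|\log\sigma|^{7/3}}\le\liminf_{t\to\infty}\overline x(t)
\le\limsup_{t\to\infty}\overline x(t)\le C\,\sigma^{2/9}\,|\log\sigma|^{7/3}.
\]
\end{theorem}

The bracket in Eq.(\ref{full}) is bounded and $P$ has mass $1$, so $P$ is bounded for
$t\ge1$. By parabolic regularity, any sequence of translates $P(\cdot,t_n+\cdot)$ with
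$t_n\to\infty$ has a subsequence that converges locally uniformly to an entire
solution. It is therefore enough to prove, for every entire solution with $\rho=1$ and
for all $t$, that
\begin{equation}
cN^{1/3}\Lambda^{-7/3}\le m(t)\le CN^{1/3}\Lambda^{7/3},\qquad \Lambda=\log N.
\label{goal}
\end{equation}
In this section $N$ is large, the constants are absolute, and the terms $o(1)$ are
uniform over all entire solutions and all times.

We will first define a moving wall and show that, on average over time, the offers
stay close to it. We then compare the losses of the two players, as in section 3.

\subsection{The moving wall}

Integration of Eq.(\ref{sys}) gives $T_t=T''-\int_y^N(U-\mu)V\le T''$. Define $w_1(t)$
by $T(w_1(t),t)=1/N$. By the maximum principle,
\[
T(y,t+s)\le N^{-1}+\exp\big(k^2s-k(y-w_1(t))\big)\qquad(k,s>0).
\]
We take $k=\sqrt{\Lambda/s}$ and put
$w(t)=\inf_{s\ge0}\{w_1(t-s)+2\sqrt{\Lambda s}\}$. Then
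\begin{equation}
1\le NT(w(t),t)\le2,\qquad w(t+s)\le w(t)+2\sqrt{\Lambda s}\quad(s\ge0).  \label{w}
\end{equation}
In particular $W\le2$ to the right of $w$. Let
\[
B=\max\{N^{1/3},\ \sup_tw(t)\}.
\]
By concavity, $Q(x)\ge x/(2B)$ for $x\le B$.

If $\phi$ is nondecreasing and $\phi'(0)=0$, then Eq.(\ref{sys}) gives
\begin{equation}
\frac{\mathrm d}{\mathrm dt}\E\phi(Y)\le\E\phi''(Y)-\E[X\gamma(X)],  \label{testY}
\end{equation}
where
\[
\gamma(x)=\operatorname{Cov}(\phi(Y),1_{Y>x})
=Q(x)\E\phi(Y)-\E[\phi(Y);Y\le x]\ge0 .
\]

\begin{lemma}\label{below}
For every time interval $I$ of length $L$ and every $d\ge2$,
\begin{gather}
\int_I\E[Q(X);X\le w-d]\dd t\le C\Big(\frac{\Lambda^2L}{d^2}+\frac{\Lambda B}d\Big),
\label{A1}\\
\int_I\E[(w-X)_+Q(X)]\dd t\le C(\Lambda L+\Lambda^2B).  \label{A2}
\end{gather}
\end{lemma}

\begin{proof}
Let $d\ge1$, $k=2\Lambda/d$ and $\phi(y)=\cosh(k\min(y,B))$. Then $\phi''\le k^2\phi$ as
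measures, and $\E\phi(Y)\ge\cosh(kw)/N$. For $0\le x\le w-d$ we have
$\phi(x)\le e^{kw}/N^2\le\frac12\E\phi(Y)$, so $\gamma(x)\ge\frac12Q(x)\E\phi(Y)$. By
Eq.(\ref{testY}),
\[
\frac{\mathrm d}{\mathrm dt}\log\E\phi(Y)\le k^2-\tfrac12\E[XQ(X);X\le w-d].
\]
Since $0\le\log\E\phi(Y)\le kB$, the integral of the last expectation over $I$ is at
most $2k^2L+2kB$.

By Lemma~\ref{prod}, $H(x)\le CH(x+1)$ for $0\le x\le1$. Therefore
\[
\E[Q(X);X\le y]\le C\,\E[XQ(X);X\le y+1]
\]
for every $y$, and Eq.(\ref{A1}) follows. To obtain Eq.(\ref{A2}), integrate
Eq.(\ref{A1}) over $\Lambda\le d\le B$, and use the trivial bound $L$ for
$0\le d\le\Lambda$.
\end{proof}

\subsection{The offers follow the wall}

We use a form of Moser's logarithmic estimate \cite{MO}. Fix a smooth function $\chi$,
supported in $[0,1]$, with $\int\chi^2=1$. For a Lipschitz path
$\zeta(t)\in[0,N-1]$ put
\[
Z(t)=\int\chi(x-\zeta(t))^2\log H(x,t)\dd x .
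\]
Jensen's inequality gives $Z\le C$. With $u=H'/H$, and using $\Phi'\le1$,
\[
\dot Z=\int\big[\chi^2u^2+(\dot\zeta\chi-2\chi')\chi u+\chi^2(\lambda-\Phi)\big]\dd x
\ge\lambda-\Phi(\zeta)-\tfrac14\dot\zeta^2-C .
\]
On an interval $I=[t_0,t_0+L]$ we thus have
\begin{equation}
\int_I\lambda\dd t\le\int_I\big(\Phi(\zeta)+\tfrac14\dot\zeta^2+C\big)\dd t+C-Z(t_0).
\label{path}
\end{equation}

\begin{lemma}\label{tail}
We have $B\le0.8N$. At all times $\E(X-B)_+\le C$, and $H(x)\ge c\exp(-x^{3/2})$ for
$B+C\le x\le N$.
\end{lemma}

\begin{proof}
Since $H_t\ge H''-NH$, comparison with the heat kernel over a unit of time gives
$H\ge e^{-N^2}$. Take $\zeta=N/2$ and $L=N^{3/2}$ in Eq.(\ref{path}). By
Eq.(\ref{half}), the average of $\lambda$ over $I$ is at most $(\frac34+o(1))N$. Now
\[
N-\lambda=\E[(N-X)Q(X)]\le N-w+\E[(w-X)_+Q(X)],
\]
so by Eq.(\ref{A2}) the same bound holds for the average of $w$. By Eq.(\ref{w}) it
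holds for $w(t_0+L)$ as well. As $t_0$ is arbitrary, $B\le0.8N$.

Next let $\chi_1(z)=z_+e^{-z^2/2}$. Let $\chi_2$ be smooth and nondecreasing, equal to
$0$ for $z\le8$ and to $z$ for $z\ge9$. Put $A_i=\E\chi_i(X-B)$. For $z>0$ we have
$\chi_1''-z\chi_1\ge-4\chi_1$, $|\chi_2''|\le C\chi_1$ and $0\le W(B+z)\le2$. We
integrate by parts, using $\chi_1'(0+)>0$ and $\chi_1'(N-B)\le0\le\chi_2'(N-B)$ for the
boundary terms. This gives
\[
\dot A_1\ge(\lambda-B-6)A_1,\qquad \dot A_2\le(\lambda-B-8)A_2+CA_1 .
\]
So $A=A_2/A_1$ satisfies $\dot A\le C-2A$. Since $A$ is bounded on the whole time axis,
$A\le C$. Hence $A_2\le C$ and $\E(X-B)_+\le C$.

It follows that $F(x)\ge\frac12$ for $x\ge B+C$. Lemma~\ref{prod} gives
$H(x)\ge\psi(x)F(x)/\int_0^\infty\psi$, and $\psi(x)\ge c\exp(-x^{3/2})$.
\end{proof}

\begin{lemma}\label{follow}
Let $G=q+\E|X-w|$. For every time interval $I$ of length $L$,
\begin{equation}
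\int_IG\dd t\le C(\Lambda^2L+B^{3/2}).  \label{G}
\end{equation}
\end{lemma}

\begin{proof}
By subdividing long intervals we may assume that $L\le N^2$. Let $I=[0,L]$ and
$M=\lceil L\rceil$. We construct a path that follows the wall from the right with
limited speed. Put
\[
z_0=B,\qquad z_{n+1}=\max\{w(n),\ z_n-\sqrt B\},\qquad 0\le n<M,
\]
and let $\zeta$ be linear between the values $\zeta(n)=z_n+3\sqrt\Lambda$. Since
$w(n-1)\le z_n\le B$, Eq.(\ref{w}) gives $\zeta\ge w$ and
\begin{equation}
z_{n+j}\le\max\{z_n,w(n),\dots,w(n+j-1)\}\le z_n+2\sqrt{\Lambda j}.  \label{z}
\end{equation}

Suppose that $J$ of the $M$ steps are decreases of size at least $\alpha$. Apply
Eq.(\ref{z}) to the stretches between them. By the Cauchy--Schwarz inequality,
\begin{equation}
J\alpha\le B+2\sqrt{\Lambda JM}.  \label{count}
\end{equation}
So the $J$-th largest decrease is at most $\min\{\sqrt B,B/J\}+2\sqrt{\Lambda M/J}$.
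Each increase is at most $2\sqrt\Lambda$. Summing the squares, we get
\[
\int_0^M\dot\zeta^2\dd t\le C(B^{3/2}+\Lambda^2M).
\]
Further, $z_{n+1}=w(n)$ unless the step is a decrease of size $\sqrt B$. By
Eq.(\ref{count}) there are at most $C(\sqrt B+\Lambda M/B)$ such steps, and at each of
them $z_{n+1}-w(n)\le B$. Also $w(n)\le\int_{n-1}^nw\dd t+2\sqrt\Lambda$. Therefore
\[
\int_0^M(\zeta-w)\dd t\le C(B^{3/2}+\Lambda M).
\]
We have $\Phi(\zeta)\le\zeta+2$, and $Z(0)\ge-CB^{3/2}$ by Lemma~\ref{tail}. So
Eq.(\ref{path}) gives
\begin{equation}
\int_I(\lambda-w)\dd t\le C(\Lambda^2L+B^{3/2}).  \label{cost}
\end{equation}

Finally, $(w-x)_+\le0.8(N-x)$. Writing $1=Q+T$, we find
\[
\E(w-X)_+\le\E[(w-X)_+Q(X)]+0.8\,q .
\]
Since $q+\E(X-w)_+=\lambda-w+\E(w-X)_+$, it follows that
\[
0.2\,q+\E(X-w)_+\le\lambda-w+\E[(w-X)_+Q(X)].
\]
The last two inequalities, with Eqs.(\ref{A2}) and (\ref{cost}) and
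$\Lambda^2\le\sqrt B$, prove the lemma.
\end{proof}

\subsection{The upper bound}

We will show that
\begin{equation}
B^3\le CN\Lambda^7.  \label{B}
\end{equation}
As $m\le B+C$, this gives the upper bound in Eq.(\ref{goal}). The idea is that a wall
far from the origin allows only few rejections, while many are needed to keep the
offers from falling.

We may assume that $B=\sup w$. Choose $t_1$ with $w(t_1)\ge0.95B$. Let
$L=B^2/(1600\Lambda)$ and $I=[t_1-L,t_1]$. By Eq.(\ref{w}), $w\ge0.9B$ on $I$. We
denote the time average over $I$ by $\langle\cdot\rangle$, so that
$\langle G\rangle\le C\Lambda^2$.

\medskip\noindent\emph{Rejections are rare.} In Eq.(\ref{testY}), let $\phi$ rise from
$0$ to $1$ on $[B/4,B/2]$ and be constant elsewhere, with $|\phi''|\le C/B^2$. For
$x\ge B/2$ we have $\gamma(x)\ge T(x)Q(B/4)\ge T(x)/8$. Hence
$\int_I\E[XT(X);X\ge B/2]\dd t\le C$, and
\begin{equation}
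\int_I\E[W(X);X\ge B/2]\dd t\le CN/B.  \label{high}
\end{equation}

Let $X'$ be an independent copy of $X$, and put $\Delta=(N-X')(T(X)-T(X'))$. When
$X<X'$, we have $0\le\Delta\le W(X)$ and $\Phi(X')-\Phi(X)=(X'-X)Q(X)-\Delta$. For
smooth $\phi$, constant near $0$ and near $N$, Eq.(\ref{sys}) therefore gives
\begin{equation}
\begin{split}
\frac{\mathrm d}{\mathrm dt}\E\phi(X)={}&\E\phi''(X)\\
&-\E\big[(\phi(X')-\phi(X))\big((X'-X)Q(X)-\Delta\big);X<X'\big].
\end{split}  \label{testX}
\end{equation}
Let $\phi$ now rise from $0$ to $1$ on $[0.5B,0.6B]$, again with $|\phi''|\le C/B^2$.
Using Eq.(\ref{A1}) with $d=0.3B$, we obtain
\begin{align*}
\int_I\E[\Delta;X\le0.5B,\,X'\ge0.6B]\dd t
&\le C+\int_Im\,\E[Q(X);X\le0.6B]\dd t\\
&\le CB\Lambda .
\end{align*}
Together with Eq.(\ref{high}) this shows that $\omega=\E[\Delta;X<X',\,X'\ge0.6B]$
satisfies
\begin{equation}
\langle\omega\rangle\le C\Big(\frac{\Lambda N}{B^3}+\frac{\Lambda^2}B\Big).  \label{omega}
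\end{equation}

\medskip\noindent\emph{The wall is slow.} Let $\zeta(t)$ now be the average of $w$ over
$[t-\Lambda^6,t]$. For $0\le s\le\Lambda^6$, the difference $w(t)-w(t-s)$ is at most
$2\Lambda^{7/2}$, and its integral over $I$ is at least $-Bs$. So its absolute value
has average at most $C\Lambda^{7/2}$. Hence
\[
\langle|w-\zeta|\rangle\le C\Lambda^{7/2},\qquad
\langle|\dot\zeta|\rangle\le C\Lambda^{-5/2},\qquad 0.8B\le\zeta\le B\ \text{ on }I.
\]
Fix a smooth nondecreasing $\phi_0$ that is the identity on $[-1,1]$ and has
$\phi_0'=0$ outside $[-2,2]$. Put $S=\Lambda^4$ and
$\phi(x,t)=S\phi_0((x-\zeta(t))/S)$. This function is constant in $x$ on $[0,0.6B]$ and
near $N$. As $Q\ge\frac14$ beyond $B/2$, Eq.(\ref{testX}) with the additional term
$\E\phi_t$ gives
\begin{equation}
\frac{\mathrm d}{\mathrm dt}\E\phi(X,t)\le\frac CS+C|\dot\zeta|+CS\omega-\frac\Gamma4,
\label{drift}
\end{equation}
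where $\Gamma=\E[(X'-X)^2;\ \zeta-S\le X<X'\le\zeta+S]$.

\medskip\noindent\emph{Selection pushes the offers down.} We claim that
$\langle\Gamma\rangle\ge c\Lambda^{-2}$. By Markov's inequality, the probability that
$|X-\zeta|>S$ has time average at most $C\Lambda^{-1/2}$. Next,
$\|(\lambda-\Phi)H\|_1\le2G$. By Duhamel's formula, for $0<s\le1$ the density
$H(\cdot,t)$ is the sum of a function bounded by $C/\sqrt s$ and a function of $L^1$
norm at most $2\int_{t-s}^tG$. Take $s=c\Lambda^{-2}$, with $c$ so small that this norm
has time average at most $0.01$. This is possible by Eq.(\ref{G}).

For at least half of the times in $I$, the interval $[\zeta-S,\zeta+S]$ then has
probability at least $0.9$, while every interval of length $c'/\Lambda$ has probability
at most $0.2$. At these times $\Gamma\ge c\Lambda^{-2}$, which proves the claim.

We now average Eq.(\ref{drift}) over $I$ and insert Eq.(\ref{omega}):
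\[
c\Lambda^{-2}\le\frac SL+\Lambda^{-4}+\Lambda^{-5/2}+\frac{\Lambda^6}B
+\frac{\Lambda^5N}{B^3}.
\]
Since $B\ge N^{1/3}$, the first four terms on the right are $o(\Lambda^{-2})$. This
proves Eq.(\ref{B}).

\subsection{The lower bound}

By Lemma~\ref{tail}, $\mu\le Bp+T(B)\E(X-B)_+\le Bp+C/N$. With $Np=q+\mu$ this gives
$\mu\le C(Bq+1)/N$. Take $L=N^{2/3}\Lambda^{-14/3}$. By Eqs.(\ref{G}) and (\ref{B}), for
every $t$,
\[
\int_{t-L}^t\mu\le\frac{CB}N(\Lambda^2L+B^{3/2})\le C\Lambda^{-1/3}.
\]
Over such an interval the thresholds therefore diffuse almost freely. Indeed,
$\|(\mu-U)V\|_1\le2\mu$, so Duhamel's formula gives $Q(y,t)\le Cy/\sqrt L+o(1)$. Put
$\ell=c\sqrt L$, with $c$ small. Then $\Phi\ge NT\ge N/2$ on $[0,\ell]$ at all times.

On $[0,\ell]$ we now have $F_t\le F''+(\lambda-N/2)F$, with $F(0)=0$ and $F\le1$. By
Eq.(\ref{cost}), $\int_{t-1}^t\lambda\le CB^{3/2}$. The maximum principle on the time
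interval $[t-1,t]$ gives
\[
F(x,t)\le e^{CB^{3/2}}\Big(e^{-N/2}+e^{-(\ell-x)\sqrt{N/2}}\Big).
\]
Here $B^{3/2}\le N^{1/2+o(1)}$, whereas $\ell\sqrt N=N^{5/6-o(1)}$. Thus
$F(\ell/2,t)=o(1)$, and $m(t)\ge\ell/4\ge cN^{1/3}\Lambda^{-7/3}$. This completes the
proof of Eq.(\ref{goal}) and of Theorem~\ref{T2}. \qed

\section{Conclusions}

The exponent asked for in \cite{RR} is $2/9$, slightly below the fitted value $0.23$.
With equal rates the stationary average offer does tend to zero, but it is much larger
than the width $\sigma^{1/3}$ of the distribution of offers. The reason lies in
Eq.(\ref{loss}). Rejections must occur with a probability of order $\sigma^{1/3}$ to
keep the proposers in place. They cost the responders only $\overline x\,\sigma^{1/3}$,
and diffusion over the interval $[0,\overline x]$ makes up for a loss of order
$\sigma/\overline x^2$. The limiting shapes are an Airy function and a cosine, although
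both distributions look roughly Gaussian at the rates plotted in \cite{RR}.

The two mutation rates play different parts. In the range
$\sigma^{4/3}\ll\tau\ll\sigma^{5/6}$, the leading term $K\tau^{1/3}\sigma^{-1/9}$
increases with the rate of the responders and decreases with that of the proposers.
This is in line with the observation of \cite{GBS} that relatively noisy responders
sustain higher offers. For a given small $\tau$, Eq.(\ref{order}) shows that the
smallest order of $\overline x$ over all small $\sigma$ is $\tau^{1/4}$. It is reached
at $\sigma\asymp\tau^{3/4}$.

Several questions remain. We have not calculated the constants in the crossover regimes
$\tau\asymp\sigma^{7/3}$ and $\tau\asymp\sigma^{5/6}$, and Theorem~\ref{T2} is
restricted to equal rates. Nor have we proved the uniqueness and global attraction that
were observed numerically in \cite{RR}. A proof of convergence to stationary solutions
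would remove the logarithms from Theorem~\ref{T2} and give the constant $K$ there as
well.

\end{document}
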